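\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mse}{\mathrm{mse}}
\newcommand{\sev}{\mathrm{sev}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\Xh}{\hat{X}}

\title{Sharp Universal Constants in Risk-Aware Uncertainty Principles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen the uncertainty principle of Koumpis and Kalogerias for the product of the mean squared error ($\mse$) and the predictive squared error variance ($\sev$) of a Bayesian estimator. For general models, we raise their explicit lower bound by a factor $1+\eta$, where $\eta$ is a closed-form index of posterior skewness, and we show that this factor is optimal. We then give the principle a universal constant. If the state lies in $\R^n$ and the posteriors are log-concave, or only $(-1/4)$-concave, then every estimator satisfies
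\[
\mse\cdot\sev\ \ge\ \frac{4}{n(n+4)}\,(1+\eta)\,\mathrm{mmse}^3,
\]
with equality for errors that are uniform on a Euclidean ball and independent of the data. For posteriors with convex superlevel sets, the best constant is $(3+o(1))/n^2$. For star-unimodal posteriors and $n\ge2$, it is exactly $4/(n(n+3)^2(n+4))$. These results rest on reverse thin-shell inequalities that require no symmetry, centering or isotropy.
\end{abstract}

\section{Introduction}\label{sec:intro}
An estimator with small average loss may still produce losses that fluctuate widely. Risk-aware estimation treats the size of these fluctuations as a second design criterion. For squared loss, Kalogerias, Chamon, Pappas and Ribeiro \cite{KCPR} measured it by the expected conditional variance of the squared error ($\sev$). They found in closed form the estimators $\{\Xh^*_\mu\}_\mu$ that minimize the mean squared error ($\mse$) under a constraint on the $\sev$. This family runs from the conditional mean $\Xh_0^*$ to an estimator $\Xh^*_\infty$ of least risk.

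Koumpis and Kalogerias \cite[Theorem 1]{KK} then proved that every square-integrable estimator $\Xh$ obeys
\begin{equation}\label{eq:KK}
\mse(\Xh)\,\sev(\Xh)\ \ge\ \h\ \ge\ m_0\,s_\infty,\qquad m_0\triangleq\mse(\Xh_0^*),\quad s_\infty\triangleq\sev(\Xh^*_\infty),
\end{equation}
where $\h$ is the least value of the product along $\{\Xh^*_\mu\}_\mu$. The first inequality is attained, so the strength of the principle depends on what is known about $\h$. Here \eqref{eq:KK} leaves two gaps. The bound $m_0s_\infty$ minimizes each factor separately, and so ignores the conflict between them. Also, unlike Heisenberg's inequality, \eqref{eq:KK} contains no universal constant. In fact $\h=0$ when the posterior is uniform on a sphere, and \eqref{eq:KK} does not say how small $\h$ can be for more regular models. We close both gaps, with the following contributions.

\textbf{--A Sharp $\mse$/$\sev$ Uncertainty Principle (Section \ref{sec:main}).}
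For every model with $s_\infty>0$, we place $\h/(m_0s_\infty)$ between $1+\eta$ and $(1+\eta/2)^2$, where $\eta$ is explicit and is positive unless $\Xh_0^*=\Xh_\infty^*$. Under a qualitative shape condition on the posteriors, we further prove $\h\ge\kappa_n(1+\eta)m_0^3$, where $\kappa_n$ depends only on that condition and on the dimension $n$ of the state.

\textbf{--Reverse Thin-Shell Inequalities about Arbitrary Centers (Sections \ref{sec:convex}--\ref{sec:unimodal}).}
The main work is to prove $\V\{\|Z\|^2\}\ge\kappa_n(\tr\Cov Z)^2$ for random vectors $Z$ that need not be centered. This generality is essential, because risk-aware estimators are biased on purpose. For a class containing all log-concave laws and many heavy-tailed ones, we obtain $\kappa_n=4/(n(n+4))$ and show that centered balls are the only extremizers. A different argument gives $\kappa_n=3/(n+3)^2$ for all densities with convex superlevel sets.

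\textbf{--Optimality of the Constants (Section \ref{sec:sharp}).}
We construct models that match these bounds. In particular, the drop from $4/n^2$ to $3/n^2$ is real, and for star-unimodal posteriors the constant falls to order $n^{-4}$.

The closest earlier inequalities come from convex geometry and from the study of moments. Bobkov and Koldobsky \cite{BK} showed that the ball minimizes $\V\{\|Z\|^2\}$ among uniform laws on centered isotropic convex bodies, which is a special case of Theorem \ref{thm:convex} below. On the line, Klaassen, Mokveld and van Es \cite{KMvE} found the sharp skewness--kurtosis inequality for unimodal laws. For arbitrary laws there are Pearson's inequality and its multivariate form \cite{MRS}, which in our notation say only that $s_\infty\ge0$. Glazer and Mikulincer \cite{GM} bound variances of homogeneous polynomials from below, for $L^p$ balls and for log-concave laws with the symmetries of the cube. In the opposite direction, the thin-shell upper bound was proved by Klartag and Lehec \cite{KL}, and its sharp form appears in Chen and Klartag \cite{CK}. Section \ref{sec:examples} gives examples and compares the constants.

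\section{Risk-Aware MMSE Estimation}\label{sec:setup}
Let $X\in\R^n$ be a hidden state and $Y$ an observation. We write $\|\cdot\|$ for the Euclidean norm, $\V$ for variance, and $\V_Y$ for variance given $Y$. An estimator is \emph{admissible} if it is a square-integrable function of $Y$. Define
\[
\mse(\Xh)\triangleq\E\{\|X-\Xh\|^2\},\qquad
\sev(\Xh)\triangleq\E\{\V_Y\{\|X-\Xh\|^2\}\},\qquad
\h\triangleq\inf_{\Xh}\mse(\Xh)\sev(\Xh),
\]
with the infimum over admissible estimators. In the setting of \cite{KK}, this is the number $\h$ in \eqref{eq:KK}. We assume throughout that $\E\{\|X\|^2\}<\infty$, that the minimum $\mse$ (MMSE) $m_0$ is positive, and that some admissible estimator has finite $\sev$. Almost every posterior $\mathcal P_{X|Y}$ then has a finite fourth moment.

Let $\Xh_0^*=\E\{X|Y\}$, let $\Sigma$ be the posterior covariance, and put
\[
Q\triangleq\E\{\|X-\Xh_0^*\|^2(X-\Xh_0^*)\,|\,Y\},\qquad \delta\triangleq\tfrac12\Sigma^\dagger Q .
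\]
Since $X-\Xh_0^*$ lies in the range of $\Sigma$ almost surely, so does $Q$, and hence $Q=2\Sigma\delta$. For $\Xh=\Xh^*_0+b(Y)$, expanding the square gives
\[
\V_Y\{\|X-\Xh\|^2\}=\V_Y\{\|X-\Xh_0^*\|^2\}-4b^\top Q+4b^\top\Sigma b=\varsigma(Y)+4(b-\delta)^\top\Sigma(b-\delta),
\]
where
\begin{equation}\label{eq:varsigma}
\varsigma(Y)\triangleq\min_{a\in\R^n}\V_Y\{\|X-a\|^2\}=\V_Y\{\|X-\Xh_0^*\|^2\}-Q^\top\Sigma^\dagger Q .
\end{equation}
This yields the quadratic form of the problem used in \cite{KCPR},
\begin{equation}\label{eq:quad}
\mse(\Xh)=m_0+\E\{\|b\|^2\},\qquad \sev(\Xh)=s_\infty+4\E\{(b-\delta)^\top\Sigma(b-\delta)\},
\end{equation}
with $m_0=\E\{\tr\Sigma\}$ and $s_\infty=\E\{\varsigma(Y)\}<\infty$. The estimators of \cite{KCPR,KK} are
\[
\Xh^*_\mu=\Xh^*_0+2\mu\Sigma(I+2\mu\Sigma)^{-1}\delta\quad(0\le\mu<\infty),\qquad \Xh^*_\infty=\Xh_0^*+\delta .
\]
We do not need $\Xh^*_\infty$ to be admissible. Following \cite{KK}, a model is called \emph{skew-symmetric} if $\delta=0$ almost surely.

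\section{Sharp Uncertainty Principles}\label{sec:main}
When $s_\infty>0$, we measure the conflict between the two criteria by the \emph{skewness index}
\begin{equation}\label{eq:eta}
\eta\triangleq4\,\E\big\{\delta^\top\Sigma\,(s_\infty I+4m_0\Sigma)^{-1}\delta\big\}.
\end{equation}
As $\delta$ lies in the range of $\Sigma$, the index vanishes exactly for skew-symmetric models. The next lemma identifies it as the least total relative excess in $\mse$ and $\sev$. All lemmata are proved in the Appendix.

\begin{lem}[\textbf{Relative Excess}]\label{lem:excess}
Let $s_\infty>0$ and $\mu_\circ\triangleq2m_0/s_\infty$. Then $\eta<\infty$, the estimator $\Xh^*_{\mu_\circ}$ is admissible, and every admissible $\Xh$ satisfies
\[
\frac{\mse(\Xh)-m_0}{m_0}+\frac{\sev(\Xh)-s_\infty}{s_\infty}\ \ge\ \eta,
\]
with equality for $\Xh=\Xh^*_{\mu_\circ}$.
\end{lem}

The example of the sphere shows that a universal constant requires some condition on the shape of the posteriors. From now on, $R$ denotes a random variable with density $nr^{n-1}$ on $[0,1]$. We use three translation-invariant classes of laws on $\R^n$.
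\begin{itemize}
\item $\mathsf C_n$ consists of the laws with density $\varphi^{-(n+4)}$, where $\varphi:\R^n\to(0,\infty]$ is convex. These are the absolutely continuous $(-1/4)$-concave laws of Borell \cite{Borell}. They include all log-concave densities $e^{-W}$ (take $\varphi=e^{W/(n+4)}$), all multivariate Student laws with a finite fourth moment, and the restrictions of these to convex sets.
\item $\mathsf U_n$ consists of the \emph{unimodal} laws, which have a density $f$ with $\{f>t\}$ convex for every $t>0$.
\item $\mathsf S_n$ consists of the \emph{star-unimodal} laws \cite{OS}, which are the laws of $c+R\Theta$ with $c\in\R^n$ fixed and $\Theta$ any random vector independent of $R$.
\end{itemize}
By polar coordinates, the uniform law on a convex body is star-unimodal about each of its points. A unimodal law is a mixture of uniform laws on nested convex bodies, and these share a point. Hence $\mathsf C_n\subset\mathsf U_n\subset\mathsf S_n$. We say that a model belongs to a class if almost all its posteriors do. Our main result is the following.

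\begin{thm}[\textbf{Sharp Uncertainty Principles}]\label{thm:main}
Let $\Xh$ be any admissible estimator.
\begin{enumerate}
\item[(a)] For every model with $s_\infty>0$,
\begin{equation}\label{eq:general}
\mse(\Xh)\sev(\Xh)\ \ge\ \h\ \ge\ (1+\eta)\,m_0s_\infty ,
\end{equation}
while $\h\le\mse(\Xh^*_{\mu_\circ})\sev(\Xh^*_{\mu_\circ})\le(1+\eta/2)^2m_0s_\infty$.
\item[(b)] For every model in $\mathsf C_n$, $\mathsf U_n$ or $\mathsf S_n$, we have $s_\infty\ge\kappa_n\E\{(\tr\Sigma)^2\}\ge\kappa_nm_0^2$ and
\begin{equation}\label{eq:universal}
\mse(\Xh)\sev(\Xh)\ \ge\ \h\ \ge\ \kappa_n\,(1+\eta)\,m_0^3,
\end{equation}
where $\kappa_n$ is, respectively,
\[
\kappa_n^{\mathsf C}=\frac{4}{n(n+4)},\qquad
\kappa_n^{\mathsf U}=\frac{3}{(n+3)^2},\qquad
\kappa_n^{\mathsf S}=\frac{4}{n(n+3)^2(n+4)} .
\]
\item[(c)] For a model in $\mathsf C_n$, the equality $\mse(\Xh)\sev(\Xh)=\kappa_n^{\mathsf C}m_0^3$ holds if and only if $X-\Xh$ is independent of $Y$ and uniform on a Euclidean ball centered at the origin.
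\end{enumerate}
\end{thm}

Parts (b) and (c) use Theorems \ref{thm:convex} and \ref{thm:unimodal}, which are proved independently in the next two sections.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) Let $x,y\ge0$ be the two fractions in Lemma \ref{lem:excess}. Then
\[
\frac{\mse(\Xh)\sev(\Xh)}{m_0s_\infty}=(1+x)(1+y)\ge1+x+y\ge1+\eta .
\]
For $\Xh^*_{\mu_\circ}$ we have $x+y=\eta$, and so $(1+x)(1+y)\le(1+\eta/2)^2$.

(b) Apply Theorem \ref{thm:convex} or Theorem \ref{thm:unimodal} to the posterior law of $X-a$, for each $a\in\R^n$. By \eqref{eq:varsigma}, $\varsigma(Y)\ge\kappa_n(\tr\Sigma)^2$ almost surely. Taking expectations and using Jensen's inequality gives the bounds on $s_\infty$. In particular $s_\infty>0$, and \eqref{eq:universal} follows from (a).

(c) We have $\mse(\Xh)\ge m_0$ and $\sev(\Xh)\ge\kappa_n^{\mathsf C}\E\{(\tr\Sigma)^2\}\ge\kappa_n^{\mathsf C}m_0^2$. Equality of the product forces $\tr\Sigma=m_0$ and $\V_Y\{\|X-\Xh\|^2\}=\kappa_n^{\mathsf C}(\tr\Sigma)^2$ almost surely. By Theorem \ref{thm:convex}, the law of $X-\Xh$ given $Y$ is then uniform on a centered ball. Its radius is determined by $\tr\Sigma=m_0$, so it does not depend on $Y$. Conversely, if $X-\Xh$ is as stated, then $\Xh=\Xh_0^*$ and all the above inequalities are equalities.
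\end{proof}

Part (a) strictly improves the second inequality of \eqref{eq:KK} whenever that inequality is nontrivial and the model is not skew-symmetric. It also determines $\h/(m_0s_\infty)$ to within $\eta^2/4$, with no search over $\mu$. Part (b) shows that the MMSE alone already forces a definite amount of risk, however much bias the designer accepts.

\section{Convex Posteriors and Extremality of the Ball}\label{sec:convex}
For a centered convex body, the variance of $\|Z\|^2$ can be bounded by following rays from the origin, as in \cite{BK}. In our setting the density may increase along such rays, and the origin may be far from the support. We therefore draw the rays from another point $c$. It is chosen so that the slope of the density at $c$ is aligned with the slope of $\|x\|^2$, and so that both linear terms have a favorable mean.

\begin{lem}[\textbf{Choice of Center}]\label{lem:center}
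Let $Z$ have a law in $\mathsf C_n$ and mean $\bar z$, and replace $\varphi$ by its lower semicontinuous hull. Then $\varphi>0$, the point $\bar z$ is interior to $\{\varphi<\infty\}$, and there exist $c,\xi\in\R^n$ with $\varphi(c)<\infty$ such that
\begin{enumerate}
\item[(i)] $\varphi(x)\ge\varphi(c)\big(1-\xi^\top(x-c)\big)$ for all $x\in\R^n$;
\item[(ii)] $c=0$, or $\xi=\lambda c$ for some $\lambda\ge0$;
\item[(iii)] $\xi^\top(\bar z-c)\le0\le c^\top(\bar z-c)$.
\end{enumerate}
\end{lem}

The second ingredient is an inequality on a single segment. Set
\[
\alpha\triangleq\frac4{(n+2)^2},\qquad \beta\triangleq\frac{2}{(n+2)(n+3)},\qquad
\gamma\triangleq\frac{8(n+4)^2}{(n+2)^2(n+3)(n+5)},
\]
and note that $\gamma>\alpha$.

\begin{lem}[\textbf{Segment Inequality}]\label{lem:segment}
Let $D<1$, and let $S$ have density proportional to $s^{n-1}(1-Ds)^{-(n+4)}$ on $[0,1]$. For all $m>0$ and $A,B\in\R$ with $BD\ge0$,
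\[
\E\big\{(AS^2+BS-m)^2-\alpha m^2+\gamma m^2DS+2\beta mBS\big\}\ \ge\ 0 .
\]
Equality requires $B=D=0$ and $A=m(n+4)/(n+2)$.
\end{lem}

\begin{thm}[\textbf{Sharp Reverse Thin-Shell Inequality}]\label{thm:convex}
If $Z$ has a law in $\mathsf C_n$ and $\E\{\|Z\|^4\}<\infty$, then
\[
\V\{\|Z\|^2\}\ \ge\ \frac{4}{n(n+4)}\,(\tr\Cov Z)^2 .
\]
Equality holds if and only if $Z$ is uniform on a Euclidean ball centered at the origin.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
Take $\varphi,c,\xi$ from Lemma \ref{lem:center}, let $f=\varphi^{-(n+4)}$, and define
\[
L(x)\triangleq\xi^\top(x-c),\qquad \Lambda(x)\triangleq2c^\top(x-c),\qquad q(x)\triangleq\|x\|^2-\|c\|^2=\|x-c\|^2+\Lambda(x).
\]
By (ii), $L\Lambda\ge0$ everywhere. For a number $m>0$ to be chosen later, put
\[
F\triangleq(q-m)^2-\alpha m^2+\gamma m^2L+2\beta m\Lambda .
\]

\textit{Step 1: $\E\{F(Z)\}\ge0$.} On $\{L\ge1\}$ we have $\Lambda\ge0$, so $F\ge(\gamma-\alpha)m^2>0$ there. On $\{L<1\}$ we use polar coordinates about $c$. Fix a unit vector $\theta$ such that
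\begin{equation}\label{eq:rayfinite}
\int_0^\infty(1+r^4)\,r^{n-1}f(c+r\theta)\,dr<\infty,
\end{equation}
which holds for almost every $\theta$. Let $\ell=\xi^\top\theta$ and $\mathcal I=\{r>0:\ell r<1\}$. The function $\psi(r)=\varphi(c+r\theta)-\varphi(c)(1-\ell r)$ is convex, vanishes at $0$, and is nonnegative by (i). Thus $\psi(r)/r$ is nonnegative and nondecreasing, and so
\[
\frac{\varphi(c+r\theta)}{1-\ell r}=\varphi(c)+\frac{\psi(r)}r\cdot\frac r{1-\ell r}
\]
is nondecreasing on $\mathcal I$. Consequently $g(r)\triangleq(1-\ell r)^{n+4}f(c+r\theta)$ is nonincreasing on $\mathcal I$ and at most $f(c)$.

For $y>0$, the set $\{r\in\mathcal I:g(r)>y\}$ is therefore an interval with endpoints $0$ and $\rho_\theta(y)$, where we put $\rho_\theta(y)=0$ if it is empty. It cannot be all of $\mathcal I$, because $\int_{\mathcal I}r^{n+3}(1-\ell r)^{-(n+4)}dr=\infty$ for every real $\ell$, which would contradict \eqref{eq:rayfinite}. Hence $\rho_\theta(y)\in\mathcal I\cup\{0\}$. By \eqref{eq:rayfinite} and Fubini's theorem,
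\begin{equation}\label{eq:layers}
\int_{\mathcal I}F(c+r\theta)f(c+r\theta)\,r^{n-1}dr=\int_0^{f(c)}\!\!\int_0^{\rho_\theta(y)}F(c+r\theta)\,\frac{r^{n-1}}{(1-\ell r)^{n+4}}\,dr\,dy .
\end{equation}
If $\rho=\rho_\theta(y)>0$, substitute $r=\rho s$. The inner integral becomes a positive multiple of the expectation in Lemma \ref{lem:segment}, with
\[
A=\rho^2,\qquad B=2\rho\,c^\top\theta,\qquad D=\rho\,\xi^\top\theta<1 .
\]
Since $BD\ge0$ by (ii), it is nonnegative. Integrating over $\theta$ completes this step.

\textit{Step 2: The variance bound.} Let $u=\E\{\|Z-c\|^2\}$ and $k=\E\{\Lambda(Z)\}$. By (iii), $k\ge0$ and $\E\{L(Z)\}\le0$. As $\E\{q(Z)\}=u+k$,
\[
\V\{\|Z\|^2\}=\E\{(q(Z)-m)^2\}-(u+k-m)^2\ \ge\ \E\{F(Z)\}+\alpha m^2-2\beta mk-(u+k-m)^2 .
\]
Choose $m=(u+(1-\beta)k)/(1-\alpha)>0$. Then
\begin{align}
\V\{\|Z\|^2\}&\ge\E\{F(Z)\}+\frac{(u+(1-\beta)k)^2}{1-\alpha}-(u+k)^2\nonumber\\
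&=\E\{F(Z)\}+\frac{4u^2}{n(n+4)}+\frac{4uk}{n(n+3)}+\frac{4k^2}{n(n+3)^2}.\label{eq:final}
\end{align}
The inequality of the theorem follows, because $u=\tr\Cov Z+\|\bar z-c\|^2$.

\textit{Step 3: Equality.} By \eqref{eq:final}, equality forces $c=\bar z$ and $\E\{F(Z)\}=0$. Then $c$ is interior to $\{\varphi<\infty\}$, so $f$ is continuous at $c$, and $\rho_\theta(y)>0$ for all $y\in(0,f(c))$. The inner integral in \eqref{eq:layers} must vanish for almost all $\theta$ and $y$. For these, Lemma \ref{lem:segment} gives $c^\top\theta=\xi^\top\theta=0$ and $\rho_\theta(y)^2=m(n+4)/(n+2)$. Hence $c=\xi=0$, and $f$ is almost everywhere a multiple of the indicator of a centered ball. Conversely, if $Z$ is uniform on a centered ball, then $\|Z\|$ has the law of a multiple of $R$, and $\V\{R^2\}/(\E\{R^2\})^2=4/(n(n+4))$.
\end{proof}

\section{Unimodal Posteriors}\label{sec:unimodal}
A unimodal density need not admit a supporting function as in Lemma \ref{lem:center}. We compare two independent samples instead, and use the one drawn from the smaller superlevel set as a center for the other. This requires a bound that is valid about every point of a convex set.

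\begin{lem}[\textbf{Radial Slope}]\label{lem:radial}
Let $W$ be uniform on a bounded convex set $K\subset\R^n$ of positive volume. For every $y\in K$,
\[
\E\{2W^\top(W-y)\}\ \le\ \sqrt{n(n+2)\,\V\{\|W\|^2\}}+\frac2{n+3}\,\E\{\|W-y\|^2\}.
\]
\end{lem}

\begin{thm}[\textbf{Unimodal Reverse Thin-Shell Inequalities}]\label{thm:unimodal}
Let $\E\{\|Z\|^4\}<\infty$ and $v\triangleq\tr\Cov Z$. If the law of $Z$ is in $\mathsf U_n$, then $\V\{\|Z\|^2\}\ge\kappa_n^{\mathsf U}v^2$. If it is in $\mathsf S_n$, then $\V\{\|Z\|^2\}\ge\kappa_n^{\mathsf S}v^2$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:unimodal}]
\textit{Case 1: The class $\mathsf U_n$.} Let $f$ be the density of $Z$, and let $(Z,T)$ be uniform on $\{(x,t):0<t<f(x)\}$. Given $T$, the vector $Z$ is uniform on $K_T\triangleq\{f>T\}$. Almost surely this convex set has positive finite volume, and hence is bounded. Put $P(T)=\E\{\|Z\|^2|T\}$ and $\sigma(T)=\V\{\|Z\|^2|T\}^{1/2}$, so that
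\begin{equation}\label{eq:total}
\V\{\|Z\|^2\}=\E\{\sigma(T)^2\}+\V\{P(T)\}.
\end{equation}
The variable $T$ has a density. We may thus label two independent copies of $(Z,T)$ as $(Z_1,T_1)$ and $(Z_2,T_2)$, with $T_1<T_2$. Given $(T_1,T_2,Z_2)$, the vector $Z_1$ is uniform on $K_{T_1}$, and $Z_2\in K_{T_2}\subset K_{T_1}$. The labeling does not affect the distance between the samples, so $\E\{\|Z_1-Z_2\|^2\}=2v$. Take expectations in the identity
\[
\|Z_1-Z_2\|^2=2Z_1^\top(Z_1-Z_2)+\|Z_2\|^2-\|Z_1\|^2,
\]
and apply Lemma \ref{lem:radial} conditionally, with $y=Z_2$. This gives
\begin{equation}\label{eq:two}
2v\,\frac{n+1}{n+3}\ \le\ \sqrt{n(n+2)}\;\E\{\sigma(T_1)\}+\E\{P(T_2)-P(T_1)\}.
\end{equation}
Let $U$ be the distribution function of $T$ evaluated at $T$, which is uniform on $[0,1]$. The laws of $T_1$ and $T_2$ have densities $2(1-U)$ and $2U$ with respect to the law of $T$. Both $2(1-U)$ and $4U-2$ have second moment $4/3$, and the latter has mean zero. By Cauchy--Schwarz,
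\begin{align*}
\E\{\sigma(T_1)\}&=\E\{2(1-U)\sigma(T)\}\le\tfrac2{\sqrt3}\,\E\{\sigma(T)^2\}^{1/2},\\
\E\{P(T_2)-P(T_1)\}&=\E\{(4U-2)P(T)\}\le\tfrac2{\sqrt3}\,\V\{P(T)\}^{1/2}.
\end{align*}
Use Cauchy--Schwarz once more, with \eqref{eq:total} and $n(n+2)+1=(n+1)^2$. The right side of \eqref{eq:two} is then at most $\frac2{\sqrt3}(n+1)\V\{\|Z\|^2\}^{1/2}$, which proves the claim.

\textit{Case 2: The class $\mathsf S_n$.} From $\E\{R^j\}=n/(n+j)$ we find
\begin{equation}\label{eq:omega}
\omega\triangleq\min_{b\in\R}\V\{R^2-bR\}=\frac{4n}{(n+2)^2(n+4)}-\frac{4n}{(n+2)(n+3)^2}=\kappa_n^{\mathsf S}\,(\E\{R^2\})^2 .
\end{equation}
Write $Z=c+R\Theta$ and condition on $R$. Then
\[
\V\{\|Z\|^2\}\ge\V\big\{R^2\,\E\{\|\Theta\|^2\}+2R\,c^\top\E\{\Theta\}\big\}\ge\omega\,(\E\{\|\Theta\|^2\})^2=\kappa_n^{\mathsf S}(\E\{\|Z-c\|^2\})^2\ge\kappa_n^{\mathsf S}v^2 .\qedhere
\]
\end{proof}

\section{Optimality of the Constants}\label{sec:sharp}
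For a class $\mathsf A$, let $\kappa^\star(\mathsf A)$ be the infimum of $\h/((1+\eta)m_0^3)$ over its models. This is the best constant in \eqref{eq:universal}. By \eqref{eq:general} the ratio is at least $s_\infty/m_0^2$, so the examples below also show that the bounds $s_\infty\ge\kappa_nm_0^2$ are optimal in the same sense.

\begin{thm}[\textbf{Optimality}]\label{thm:sharp}
For each $\eta>0$, the infimum of $\h/(m_0s_\infty)$ over models with skewness index $\eta$ equals $1+\eta$. Moreover,
\[
\kappa^\star(\mathsf C_n)=\kappa_n^{\mathsf C}\quad(n\ge1),\qquad
\lim_{n\to\infty}n^2\kappa^\star(\mathsf U_n)=3,\qquad
\kappa^\star(\mathsf S_n)=\kappa_n^{\mathsf S}\quad(n\ge2).
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Theorem \ref{thm:main} gives all the lower bounds, and its part (c) settles $\mathsf C_n$. In the three remaining constructions $Y$ is constant.

\textit{Case 1: The factor $1+\eta$.} Let $\varepsilon>0$ and $\zeta=\sqrt{\eta(4+\varepsilon)}$. With probability $1/(1+\varepsilon)$, draw $X$ from the mean-zero law on the two roots of $x^2=\zeta x+1+\varepsilon$. Otherwise set $X=0$. The first four moments of $X$ are $0$, $1$, $\zeta$ and $\zeta^2+1+\varepsilon$. Thus $m_0=1$, $\delta=\zeta/2$ and $s_\infty=\varepsilon$, and the index \eqref{eq:eta} equals $\eta$. The estimator $\Xh^*_\infty$ gives $\h/(m_0s_\infty)\le1+\zeta^2/4$, which tends to $1+\eta$ as $\varepsilon\to0$.

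\textit{Case 2: The class $\mathsf U_n$.} Fix an integer $p\ge2$ and let $n>p$. For $j=0,\dots,p-1$, put
\[
K_j=\{x\in\R^n:\|x\|\le1,\ x_i\ge p^{-1/2}\text{ for }1\le i\le j\},\qquad a_j=p^{-1/2}\sum_{i=1}^je_i,\qquad w_j=1-\frac jp ,
\]
where $e_i$ are the coordinate vectors. Choose $j$ uniformly, and then $X$ uniformly in $K_j$. The sets $K_j$ are convex and nested, so the law of $X$ is in $\mathsf U_n$. We let $n\to\infty$ with $p$ fixed.

Given $j$, the vector $X'=(X_1,\dots,X_j)$ has density proportional to $(1-\|x'\|^2)^{(n-j)/2}$ on a convex body that does not depend on $n$. It therefore converges in probability to the point of least norm, $p^{-1/2}(1,\dots,1)$. Given $X'$, the other coordinates are uniform on a centered ball, and each has second moment at most $1/(n-j)$. So, given $j$, the first $p-1$ coordinates of $X$ converge in $L^2$ to those of $a_j$. The remaining coordinates have mean zero. Also,
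\[
1-\|X\|^2=(1-\|X'\|^2)(1-R_j^2),
\]
where $R_j$ is independent of $X'$ and has density $(n-j)r^{n-j-1}$ on $[0,1]$. The first two moments of $1-R_j^2$ are $2/(n-j+2)$ and $8/((n-j+2)(n-j+4))$. It follows that, given $j$, the variable
\[
n(1-\|X\|^2)+2a_{p-1}^\top X
\]
has mean tending to $2w_j+2j/p=2$ and variance tending to $4w_j^2$. This variable differs from $-n\|X-a_{p-1}/n\|^2$ by a constant. Since the limiting mean does not depend on $j$, and $1-a_i^\top a_j=\max(w_i,w_j)$, we obtain
\begin{equation}\label{eq:limits}
\limsup_{n\to\infty}n^2s_\infty\le\frac4p\sum_jw_j^2,\qquad
m_0=\E\{\|X\|^2\}-\|\E\{X\}\|^2\longrightarrow\frac1{p^2}\sum_{i,j}\max(w_i,w_j).
\end{equation}

It remains to account for $\eta$. The law of $X$ is invariant under sign changes of the coordinates $i\ge p$. Hence $\Sigma$ is block diagonal and $\delta\in\mathrm{span}(e_1,\dots,e_{p-1})$. The points $a_j$ are affinely independent, so for large $n$ the corresponding block of $\Sigma$ has eigenvalues at least some $\rho>0$ depending only on $p$. By \eqref{eq:eta}, $\eta\ge\|\delta\|^2/(m_0+s_\infty/(4\rho))$. Using the estimator $\Xh_\infty^*$,
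\[
\h\le(m_0+\|\delta\|^2)\,s_\infty\le(1+\eta)\Big(m_0+\frac{s_\infty}{4\rho}\Big)s_\infty=(1+o(1))(1+\eta)\,m_0s_\infty .
\]
As $p\to\infty$, the two right sides in \eqref{eq:limits} tend to $4/3$ and $2/3$. Therefore $\limsup_nn^2\kappa^\star(\mathsf U_n)\le(4/3)/(2/3)^2=3$.

\textit{Case 3: The class $\mathsf S_n$.} Let $X=R(\chi e_1+\varepsilon e_2)$, where $\chi$ is an independent symmetric sign and $\varepsilon>0$. Since $\|X-ae_2\|^2=(1+\varepsilon^2)R^2-2a\varepsilon R+a^2$ for $a\in\R$, we have $s_\infty\le(1+\varepsilon^2)^2\omega$. The matrix $\Sigma$ is diagonal with second entry $\sigma_2=\varepsilon^2\V\{R\}$, and $\delta$ is parallel to $e_2$. By \eqref{eq:quad} and \eqref{eq:eta}, $\eta=(\sev(\Xh_0^*)-s_\infty)/(s_\infty+4m_0\sigma_2)$. Hence
\[
\h\le m_0\,\sev(\Xh^*_0)\le(1+\eta)\,m_0\,(s_\infty+4m_0\sigma_2).
\]
As $\varepsilon\to0$, we have $\sigma_2\to0$ and $m_0\to\E\{R^2\}$. Now \eqref{eq:omega} gives $\kappa^\star(\mathsf S_n)\le\kappa_n^{\mathsf S}$.
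\end{proof}

\section{Examples and Discussion}\label{sec:examples}
We first illustrate Theorem \ref{thm:main}(a). Let $X$ have $n$ independent standard exponential coordinates, with $Y$ constant. Then $m_0=n$, $s_\infty=4n$, $\delta=(1,\dots,1)$ and $\eta=1/2$. The earlier bound \eqref{eq:KK} gives $\h\ge4n^2$, whereas Theorem \ref{thm:main} gives $6n^2\le\h\le6.25\,n^2$. The exact value is $4n^2\min_b(1+b^2)(1+(1-b)^2)=6.25\,n^2$.

The hypothesis of Theorem \ref{thm:main}(b) can often be checked without computing a posterior. A log-concave prior and a likelihood that is log-concave in the state give a model in $\mathsf C_n$. This covers linear measurements in log-concave noise, as well as logistic, probit and Poisson regression. Any lower bound on the MMSE then yields an uncertainty principle. For instance, suppose that the conditional differential entropy $h(X|Y)$ is finite. The Gaussian maximum entropy bound \cite{CT} states that $m_0\ge nN$, where $N\triangleq e^{2h(X|Y)/n}/(2\pi e)$. Every admissible estimator in such a model therefore satisfies
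\[
\mse(\Xh)\,\sev(\Xh)\ \ge\ \frac{4n^2}{n+4}\,N^3 .
\]

Finally, our bounds can be read as relations between skewness and kurtosis. For $Z$ with mean zero, identity covariance and a finite fourth moment, \eqref{eq:varsigma} and Theorems \ref{thm:convex}--\ref{thm:unimodal} give
\[
\E\{\|Z\|^4\}-n^2-\big\|\E\{\|Z\|^2Z\}\big\|^2\ \ge\ n^2\kappa_n
\]
in each of the three classes. For arbitrary laws the sharp right side is $0$ \cite{MRS}. On the line, kurtosis minus squared skewness is thus at least $9/5$ in $\mathsf C_1$, compared with Pearson's $1$ for all laws and $189/125$ for unimodal laws \cite{KMvE}. The latter value corresponds to the constant $64/125$, so for $n=1$ the result of \cite{KMvE} is stronger than Theorem \ref{thm:unimodal}, whose contribution is in higher dimensions. For isotropic log-concave $Z$, Theorem \ref{thm:convex} supplies the sharp lower end of the range
\[
\frac{4n}{n+4}\ \le\ \V\{\|Z\|^2\}\ \le\ 8n,
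\]
whose sharp upper end is \cite[Theorem 1.1]{CK}.

\section{Conclusion}
We improved the lower bound in the $\mse$/$\sev$ uncertainty principle by an optimal skewness factor, and showed that the shape of the posteriors gives the principle a universal constant. That constant is determined exactly for $(-1/4)$-concave posteriors, and hence for log-concave ones. It is also determined exactly for star-unimodal posteriors when $n\ge2$, and asymptotically for unimodal posteriors. We have not determined $\kappa^\star(\mathsf U_n)$ for fixed $n\ge2$, nor how far the exponent $n+4$ can be lowered while the ball remains extremal.

\section{Appendix}
\subsection{Proof of Lemma \ref{lem:excess}}
By \eqref{eq:quad}, the left side of the claimed inequality equals
\[
m_0^{-1}\,\E\big\{\|b\|^2+2\mu_\circ(b-\delta)^\top\Sigma(b-\delta)\big\}.
\]
As in \cite{KCPR}, we minimize separately for each value of $Y$. The minimizer is $b_\circ=2\mu_\circ\Sigma(I+2\mu_\circ\Sigma)^{-1}\delta$, which corresponds to $\Xh^*_{\mu_\circ}$, and the minimum is $\delta^\top b_\circ$. By \eqref{eq:eta}, $\E\{\delta^\top b_\circ\}=m_0\eta$. Comparison with an admissible estimator of finite $\sev$ shows that $\eta<\infty$. Finally, $\E\{\|b_\circ\|^2\}\le m_0\eta$, so $\Xh^*_{\mu_\circ}$ is admissible. \hfill$\square$

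\subsection{Proof of Lemma \ref{lem:center}}
The convex set $\{\varphi<\infty\}$ has nonempty interior. Passing to the lower semicontinuous hull changes $\varphi$ only on its boundary, which is a null set. The mean $\bar z$ is an interior point, since otherwise a separating hyperplane through $\bar z$ would carry all the mass. Fix $\varepsilon>0$ and $M<\infty$ such that $\varphi\le M$ on the closed ball $\mathcal B$ of radius $\varepsilon$ about $\bar z$.

For $t\ge M$, the set $\{\varphi\le t\}$ is closed and convex, contains $\mathcal B$, and has finite volume. It is thus compact, and $\varphi$ attains its minimum at some $x_0$. If $\varphi(x_0)=0$, then $\varphi\le tM$ on $(1-t)x_0+t\mathcal B$ for $0<t<1$. That set would have probability at least $t^{-4}M^{-(n+4)}\mathrm{vol}(\mathcal B)$, which is impossible for small $t$. Hence $\varphi>0$.

For $\tau>0$, let $c_\tau$ be the unique minimizer of $\varphi(x)+\tau\|x\|^2/2$, a proximal point in the sense of Moreau \cite{Moreau}. Comparison with $x_0$ gives $\|c_\tau\|\le\|x_0\|$ and $\varphi(c_\tau)\le\varphi(x_0)+\tau\|x_0\|^2/2$. The optimality condition reads
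\begin{equation}\label{eq:subgrad}
\varphi(x)\ge\varphi(c_\tau)-\tau c_\tau^\top(x-c_\tau)\qquad\text{for all }x .
\end{equation}
Apply \eqref{eq:subgrad} for $\tau$ at $x=c_{\tau'}$, and for $\tau'$ at $x=c_\tau$. Adding the two gives $(\tau c_\tau-\tau'c_{\tau'})^\top(c_\tau-c_{\tau'})\le0$, whence $\tau\|c_\tau-c_{\tau'}\|\le|\tau-\tau'|\,\|x_0\|$. So $G(\tau)\triangleq c_\tau^\top(\bar z-c_\tau)$ is continuous on $(0,\infty)$, and one of three cases occurs.

\textit{Case 1: $G(\tau)=0$ for some $\tau$.} Take $c=c_\tau$ and $\xi=\tau c/\varphi(c)$.

\textit{Case 2: $G>0$ everywhere.} Let $c$ be a limit point of $c_\tau$ as $\tau\to0$. By lower semicontinuity $c$ minimizes $\varphi$, and $c^\top(\bar z-c)\ge0$. Take $\xi=0$.

\textit{Case 3: $G<0$ everywhere.} Then $c_\tau\ne0$, and \eqref{eq:subgrad} at $x=\bar z-\varepsilon c_\tau/\|c_\tau\|$ gives
\[
M\ge\varphi(c_\tau)-\tau G(\tau)+\varepsilon\tau\|c_\tau\|\ge\varepsilon\tau\|c_\tau\| .
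\]
Along some sequence $\tau\to\infty$ we therefore have $c_\tau\to0$ and $\tau c_\tau\to\nu$ for some $\nu\in\R^n$. By \eqref{eq:subgrad} and lower semicontinuity, $\varphi(x)\ge\varphi(0)-\nu^\top x$ for all $x$. In particular $\varphi(0)<\infty$. Also, $\nu^\top\bar z=\lim\tau G(\tau)\le0$. Take $c=0$ and $\xi=\nu/\varphi(0)$.

In each case (i)--(iii) hold. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:segment}}
Let $M_j=\E\{S^j\}$. As a function of $A$, the quantity $\E\{(AS^2+BS-m)^2\}$ is uniquely minimized at $A=(mM_2-BM_3)/M_4$, where it equals
\begin{equation}\label{eq:minA}
m^2\Big(1-\frac{M_2^2}{M_4}\Big)-2mBM_1\Big(1-\frac{M_2M_3}{M_1M_4}\Big)+B^2\Big(M_2-\frac{M_3^2}{M_4}\Big).
\end{equation}
The coefficient of $B^2$ is strictly positive by Cauchy--Schwarz. We will show that
\begin{gather}
\frac{M_2^2}{M_4}\le1-\alpha+\gamma DM_1,\quad\text{strictly if }D\ne0,\label{eq:first}\\
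\operatorname{sign}\Big(\frac{M_2M_3}{M_1M_4}-(1-\beta)\Big)=\operatorname{sign}(D).\label{eq:second}
\end{gather}
Since $BD\ge0$, these imply that \eqref{eq:minA} is at least $\alpha m^2-\gamma m^2DM_1-2\beta mBM_1$, with equality only if $B=D=0$. In that case the minimizing $A$ is $mM_2/M_4=m(n+4)/(n+2)$. The lemma then follows.

Put $z=1-D>0$, and substitute $s=t/w$ with $w=t+z(1-t)$. This maps $[0,1]$ onto itself, with $1-Ds=z/w$ and $ds=z\,dt/w^2$. Hence $M_j=J_j/J_0$, where
\[
J_j\triangleq(n+3)\int_0^1t^{n+j-1}w^{3-j}\,dt .
\]
Evaluating Beta integrals, we find $J_3=1$ and
\begin{gather*}
J_2=1+\frac z{n+2},\qquad J_1=1+\frac{2z}{n+2}+\frac{2z^2}{(n+1)(n+2)},\\
J_0=1+\frac{3z}{n+2}+\frac{6z^2}{(n+1)(n+2)}+\frac{6z^3}{n(n+1)(n+2)} .
\end{gather*}
For $z\ge0$, let $H(z)=1/J_4$. By Cauchy--Schwarz,
\[
(n+3)H(z)=\min\Big\{\int_0^1g^2\,w\,t^{n+3}dt\ :\ g\in L^2(t^{n+3}dt),\ \int_0^1g\,t^{n+3}dt=1\Big\},
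\]
with the minimum attained at a multiple of $1/w$. So $H$ is a minimum of affine functions of $z$, and is concave. Direct computation gives
\[
H(0)=1,\qquad H(1)=\frac{n+4}{n+3},\qquad H'(1)=\frac{n+4}{(n+3)(n+5)} .
\]
Comparing $H$ with its tangent at $1$, and with its secant through $0$ and $1$, we get
\begin{equation}\label{eq:H}
H(z)\le\frac{(n+4)(n+4+z)}{(n+3)(n+5)},\qquad (1-z)\big[(n+3)H(z)-(n+3+z)\big]\ge0 .
\end{equation}

Inequality \eqref{eq:first} states that $(1-\alpha)J_0+\gamma(1-z)J_1-J_2^2H\ge0$. By the first bound in \eqref{eq:H},
\begin{align*}
&\frac{(n+2)^2(n+3)(n+5)}{n+4}\,\big[(1-\alpha)J_0+\gamma(1-z)J_1-J_2^2H\big]\\
&\qquad\ge n(n+3)(n+5)J_0+8(n+4)(1-z)J_1-(n+2+z)^2(n+4+z)\\
&\qquad=3n+16+\frac{-(6n^2+39n+40)z+(3n^2+12n-16)z^2+(5n+24)z^3}{n+2}\\
&\qquad=(1-z)^2\Big(3n+16+\frac{5n+24}{n+2}\,z\Big).
\end{align*}
The last expression is nonnegative, and is positive for $z\ne1$. This proves \eqref{eq:first}.

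For \eqref{eq:second}, note that $1-\beta=(n+1)(n+4)/((n+2)(n+3))$. Therefore
\begin{align*}
(n+2)(n+3)J_1\Big(\frac{M_2M_3}{M_1M_4}-(1-\beta)\Big)
&=(n+2+z)(n+3)H-(n+1)(n+4)J_1\\
&=(n+2+z)\big[(n+3)H-(n+3+z)\big]+(1-z)\Big(2+\frac{n+6}{n+2}\,z\Big).
\end{align*}
Both terms vanish at $z=1$. For $z\ne1$, the second bound in \eqref{eq:H} shows that their sum has the sign of $1-z=D$. \hfill$\square$

\end{document}
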